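# Connectionist Regression under Strong Mixing: Necessary and Sufficient Growth Rates for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**—*White (1990) gave growth conditions under which a single hidden layer network, fitted by least squares to independent or geometrically mixing data, learns an arbitrary regression function. For squashing activation functions we replace these by necessary and sufficient conditions, and we allow much slower mixing. Let Δₙ bound the sum of the absolute output weights. Under geometric strong mixing, all approximate minimizers are consistent if and only if Δₙ = o(√n/log n). When the mixing coefficients decay like k⁻ᵇ, for any b > 0, the condition is Δₙ = o(n^{b/(2b+2)}). We also find the exact condition for stretched exponential and slowly varying rates, and we locate it within logarithmic factors for every rate. The number of hidden units needs no upper bound, the output is not truncated, and the response needs only a second moment.*

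**Keywords**—Feedforward networks, Sieve estimation, Strong mixing, Consistency, Random thinning.

## 1. INTRODUCTION

White (1990) proved the consistency of least squares over networks with $q_n$ hidden units whose absolute output weights sum to at most $\Delta_n$. His theorem assumes bounded data and $\Delta_n=o(n^{1/4})$. It also requires $q_n\Delta_n^4\log(q_n\Delta_n)=o(n)$ for independent observations, or $q_n\Delta_n^2\log(q_n\Delta_n)=o(n^{1/2})$ for geometrically mixing ones. It does not say how much of this is needed, or what happens when dependence fades more slowly. This paper answers both questions for the same estimator.

The independent case has since been refined considerably. Lugosi and Zeger (1995) removed the boundedness of the data. Bartlett (1998) showed that the size of the weights can control generalization regardless of the number of units. For bounded independent data, Theorem 1 of Srebro, Sridharan and Tewari (2010) makes $\Delta_n^2\log^3n=o(n)$ sufficient.

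For dependent data, much of the theory assumes absolute regularity (β-mixing) or other conditions stronger than strong mixing (Chen & White, 1999; Ziemann & Tu, 2022; Deb & Mukherjee, 2024; Brown, 2024). Under strong mixing, Modha and Masry (1996) treat penalized networks when the rate is exponential, and Steinwart, Hush and Scovel (2009) give sufficient conditions for kernel methods. Dedecker, Kroll, Merlevède and Wendler (2026) obtain entropy conditions at geometric rates. As they explain, the corresponding results for polynomial rates involve bracketing numbers themselves, not their logarithms. This is a severe restriction for growing networks. Some assumption beyond ergodicity is unavoidable (Nobel, 1999).

We know of no published necessary and sufficient condition for White's estimator under strong mixing. We give one for geometric, stretched exponential, polynomial and slowly varying rates. The independent case follows from the standard part of our argument. It is included for comparison, with no claim of novelty.

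We consider squashing functions only, and do not treat the non-sigmoid activations that White also allows. Necessity means that some sequence of minimizers fails when the condition is violated. A specially selected minimizer may still succeed.

## 2. HEURISTICS

We observe $Z_t=(Y_t,X_t)\in\mathbb R\times\mathbb R^r$, $t=1,\dots,n$, and wish to learn $\theta_o(x)=E(Y_t\mid X_t=x)$. A network is a function
$$\theta(x)=\beta_0+\sum_{j=1}^q\beta_j\psi(\tilde x'\gamma_j),\qquad \tilde x=(1,x')'.$$
White's sieve $T(\psi,q,\Delta)$ consists of the networks with $\sum_{j=0}^q|\beta_j|\le\Delta$ and $\sum_{j=1}^q\|\gamma_j\|_1\le q\Delta$. The estimator minimizes
$$Q_n(\theta)=n^{-1}\sum_{t=1}^n[Y_t-\theta(X_t)]^2$$
over $T(\psi,q_n,\Delta_n)$. The rest of this section is informal.

Suppose the sample misses a region of probability $\delta$. A network can place a spike of height comparable to $\Delta_n$ there at almost no cost in $Q_n$, and its mean squared error is then of order $\Delta_n^2\delta$. This turns out to be the binding obstacle to consistency.

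How large can a missed region be? Take $M$ regions, each of probability $\delta$, that are visited in runs of length $\ell$. One of them is likely to be missed if $n\delta/\ell$ is small compared with $1+\log M$. The runs are compatible with a mixing rate $a(\cdot)$ if $M\delta\lesssim a(\ell)$. At a geometric rate we may take $M$ to be a power of $n$ and $\ell$ of order $\log n$. At a polynomial rate the worst case is $M=1$. This suggests Table 1.

**TABLE 1. Necessary and Sufficient Conditions for Consistency**

| Bound on the mixing coefficients | Condition |
|---|---|
| $0$ (independence) | $\Delta_n^2\log n=o(n)$ |
| $e^{-ck}$ | $\Delta_n^2\log^2n=o(n)$ |
| $e^{-ck^b}$ | $\Delta_n^2(\log n)^{1+1/b}=o(n)$ |
| $k^{-b}$ | $\Delta_n^2=o(n^{b/(b+1)})$ |
| $[\log(k+1)]^{-b}$ | $\Delta_n^2=o((\log n)^b)$ |

The main task is to show that no strongly mixing process behaves worse than these examples. The usual coupling with independent variables fails at polynomial rates, because its error grows with the number of values that must be distinguished. We use two other steps. First, we keep a sparse random subset of the observations, and show that the retained past then predicts almost nothing about the present. This controls the sample on a fixed fraction of the input distribution. Second, we repeat the argument on the part that remains. At polynomial rates the errors of the successive rounds add up without a logarithmic loss.

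## 3. EXACT CONDITIONS FOR CONSISTENCY

For σ-fields $\mathcal A,\mathcal B$ let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $A\in\mathcal A$ and $B\in\mathcal B$. Put
$$\alpha(k)=\alpha\big(\sigma(Z_t:t\le0),\sigma(Z_t:t\ge k)\big).$$
A *rate* is a nonincreasing sequence $a(1),a(2),\dots$ tending to zero.

**ASSUMPTION A.1.** *The process $\{Z_t\}$ is strictly stationary, $EY_t^2<\infty$, and $\alpha(k)\le a(k)$ for all $k\ge1$.* □

We write $\mathcal P(a)$ for this class of processes, $\mu$ for the law of $X_t$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

**ASSUMPTION A.2.** *The activation $\psi$ is a cumulative distribution function, $q_n\to\infty$, and $\Delta_n\to\infty$.* □

**DEFINITION 3.1.** *A sieve estimator is a sequence $\hat\theta_n\in T(\psi,q_n,\Delta_n)$, with weights depending measurably on the sample, such that*
$$Q_n(\hat\theta_n)\le\inf_{T(\psi,q_n,\Delta_n)}Q_n+\zeta_n$$
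*for some constants $\zeta_n\to0$. It is exact if $\zeta_n=0$ for all $n$. The sieve is consistent over $\mathcal P(a)$ if $\|\hat\theta_n-\theta_o\|\to0$ in probability for every sieve estimator and every process in $\mathcal P(a)$.* □

For any rate put
$$d_n=\min_{k\ge1}\{a(k)+k/n\},$$
so that $1/n\le d_n\to0$. We define $\delta_n$ for three types of rate.

- **(i)** If $a\equiv0$, then $\delta_n=n^{-1}\log n$.
- **(ii)** If $a(k)=a_0\exp(-c_0k^b)$ with $a_0,c_0,b>0$, then $\delta_n=n^{-1}(\log n)^{1+1/b}$.
- **(iii)** If $a>0$ and $\inf_k a(2k)/a(k)>0$, then $\delta_n=d_n$.

Type (iii) includes all polynomial and all slowly varying rates, whether summable or not. Our main result is the following.

**THEOREM 3.2.** *Let Assumption A.2 hold, and let $a$ be of type* (i), (ii) *or* (iii). *The sieve is consistent over $\mathcal P(a)$ if and only if $\Delta_n^2\delta_n\to0$.* □

For squashing functions this contains the consistency assertion of White's Theorem 3.3. (His φ-mixing case is included because $\alpha(k)\le\phi(k)$.) With no regularity of the rate at all, we lose only logarithms.

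**THEOREM 3.3.** *There is a constant $B_r$, depending only on $r$, with the following property. Under Assumption A.2 and for any rate $a$, consistency over $\mathcal P(a)$ implies $\Delta_n^2d_n\to0$, and is implied by $\Delta_n^2d_n\log^{B_r}(1/d_n)\to0$.* □

Each direction holds in a stronger form. From now on, $\bar\delta_n$ denotes either $\delta_n$, for a rate of type (i)–(iii), or $d_n\log^{B_r}(1/d_n)$, for any rate.

**THEOREM 3.4.** *Let Assumptions A.1 and A.2 hold, with $\Delta_n^2\bar\delta_n\to0$. Let $\hat\theta_n$ be a random network with $\sum_j|\beta_j|\le\Delta_n$, any number of units and any inner weights. If $Q_n(\hat\theta_n)\le Q_n(\theta)+o_P(1)$ for each fixed network $\theta$, then $\|\hat\theta_n-\theta_o\|\to0$ in probability.* □

In particular, the number of units may be chosen by cross-validation or any other rule, provided it exceeds some sequence tending to infinity. The upper limit in White's Theorem 3.4 is not needed.

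**THEOREM 3.5.** *Let Assumption A.2 hold. Suppose that either* (a) *$a$ is any rate and $\Delta_n^2d_n\not\to0$, or* (b) *$a$ is of type* (i) *or* (ii) *and $\Delta_n^2\delta_n\not\to0$. Then some sieve estimator is inconsistent for a process in $\mathcal P(a)$ with values in $[0,1]^{r+1}$. The estimator can be taken exact in case* (a). *It can be taken exact in case* (b) *if $q_n\ge n^c$ eventually, for some $c>0$.* □

## 4. THEORETICAL FOUNDATIONS

Let $\mathcal F$ be the set of all networks with $\sum_j|\beta_j|\le1$. Write $P$ for the law of $Z_t$, and $P_n,\mu_n$ for the empirical measures of the $Z_t$ and the $X_t$. Integrals are written $\mu(g)$. Expectations of suprema are outer expectations.

The first result is a one-sided comparison of norms, in the spirit of Mendelson (2015) and Ziemann and Tu (2022).

**THEOREM 4.1.** *Under Assumption A.1 there is $C=C(r,a)$ such that, for all large $n$,*
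$$E\sup_{f\in\mathcal F}\,[\mu(f^2)-C\mu_n(f^2)]\le C\bar\delta_n.\qquad\square$$

The second controls the fit to noise. Let $[h]_K$ be $h$ clipped to $[-K,K]$. Clipping is used only in the analysis.

**THEOREM 4.2.** *Let Assumptions A.1 and A.2 hold, with $\Delta_n^2d_n=O(1)$. If $\xi$ is a Borel function of $Z_t$ with finitely many values and $K\ge1$, then*
$$E\sup_{h\in2\Delta_n\mathcal F}(P_n-P)(\xi[h]_K)\to0.\qquad\square$$

Both theorems start from a reduction to polynomially many cells. It combines sparsification by discrepancy, used for networks by Ma, Siegel and Xu (2022), with the halfspace containers of Braverman, Kol, Moran and Saxena (2019).

**LEMMA 4.3.** *There are $\kappa<2$ and $C$, depending only on $r$, with the following property. For each measure $\nu$ on $\mathbb R^r$ of mass in $(0,1]$ and each $m\ge2$, there is a partition of $\mathbb R^r$ into at most $m^C$ Borel cells. For each $u\in[1/m,1]$ there is also a family of at most $\exp(Cu^{-\kappa}\log m)$ pairs $(g,N)$ such that*

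(a) *$g$ is constant on cells, $N$ is a union of cells, and $\nu(N)\le C/m$;*

(b) *every $f\in\mathcal F$ satisfies $|f-g|\le u$ outside $N$ for one of these pairs.* □

Next let $V_1,\dots,V_m$ have a common law $\nu$ on a finite set, and let $\hat\nu$ be their empirical measure. Let $R\subset\{1,\dots,m\}$ contain each index independently with probability $p$, independently of the $V_t$. Define the *average prediction*
$$\bar\rho=\frac1m\sum_{t=1}^m\rho_t,\qquad \rho_t=\operatorname{Law}\big(V_t\mid R,\ (V_s)_{s\in R,\,s<t}\big).$$
The next lemma is the central step.

**LEMMA 4.4.** *For each $B\ge1$ there is $C=C(B)$ with the following property. Suppose that $m\ge3$, that $\nu$ has at most $m^B$ atoms, and that $\alpha(\sigma(V_s:s<t),\sigma(V_s:s>t))\le m^{-1/B}$ for all $t$. Then for some $p\in[(\log m)^{-C},1]$,*
$$E\|\bar\rho-\nu\|_1\le C(\log\log m)^{-1/2}.\qquad\square$$

Bounds of the kind used in finite-alphabet coupling (cf. Bradley, 1983) need the mixing coefficient to be smaller than a specific negative power of the alphabet size. Here any negative power will do. The proof uses the area theorem of coding theory (Ashikhmin, Kramer & ten Brink, 2004) and a Hilbert space covariance inequality of the kind proved by Dehling and Philipp (1982). Revealing a sparse random set of variables is also the device of Montanari (2008).

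A standard martingale argument passes from the average prediction to the sample.

**LEMMA 4.5.** *For $p,\lambda\in(0,1]$ and any finite family $\mathcal H$ of $[0,1]$-valued functions,*
$$E\max_{g\in\mathcal H}\,[e^{-\lambda}\bar\rho(g)-\hat\nu(g)]_+\le\frac{2\log(1+|\mathcal H|)}{\lambda pm}.\qquad\square$$

The last lemma controls a fixed fraction of any given set. We apply it repeatedly, in a manner reminiscent of boosting (Schapire, 1990).

**LEMMA 4.6.** *There are $C$ and $m_0$, depending only on $r$, with the following property. Let $\{Z_t\}$ be stationary, let $S$ be a Borel set with $s=\mu(S)>0$, and let $\ell,J$ be positive integers. Put $w=\lceil1/s\rceil$ and $m=\lfloor n/(2J\ell w)\rfloor$. If $m\ge m_0$ and $\alpha(\ell)\le sm^{-1/4}$, there is a nonrandom $G\subset S$ with $\mu(G)\ge s/8$ and*
$$E\sup_{f\in\mathcal F}[\mu(f^21_G)-C\mu_n(f^21_G)]\le Cs\left[\frac{(\log m)^C}m+e^{-J/32}+\alpha\Big(\Big\lceil\frac n{4J}\Big\rceil\Big)\right].\qquad\square$$

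## 5. SUMMARY AND DIRECTIONS FOR FURTHER RESEARCH

Consistency of the least squares network is decided by the product of the squared weight bound and the probability of the largest region that the sample can miss. We have determined the order of this probability for the standard families of mixing rates, and within logarithms for all rates.

Two questions remain. One is the exact logarithmic factor for irregular rates and for intermediate ones such as $\exp(-\log^2k)$. The other is whether exact minimizers obey a weaker condition in types (i) and (ii) when $q_n$ grows more slowly than every power of $n$.

## MATHEMATICAL APPENDIX

Positive constants $c,C$ may change from line to line. We use four known facts.

**(F1)** If $0\le\xi\le1$ is $\mathcal B$-measurable, then $E|E(\xi\mid\mathcal A)-E\xi|\le2\alpha(\mathcal A,\mathcal B)$.

**(F2)** If $U,W$ take finitely many values in the unit ball of a Euclidean space, then
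$$|E\langle U,W\rangle-\langle EU,EW\rangle|\le8\alpha(\sigma(U),\sigma(W)).$$
This follows from the scalar bound $4\alpha$ and Grothendieck's inequality, whose constant is less than 2.

**(F3)** Let $\mathcal C$ be the class of Boolean combinations of a fixed number of halfspaces in a fixed Euclidean space. There are $\kappa<2$ and $C$ such that, for every probability measure and every $u\in(0,1]$, the empirical measure of some list of at most $Cu^{-\kappa}$ points is within $u$ of it on every set of $\mathcal C$. Matoušek, Welzl and Wernisch (1993) prove this for finite set systems of bounded VC dimension. The theorem of Vapnik and Chervonenkis (1971) reduces general measures to that case.

**(F4)** If $\psi$ is bounded and nonconstant, networks are dense in $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^r$ (Hornik, 1991, Theorem 1).

***Proof of Theorems 3.2 and 3.3.*** Each fixed network lies in $T(\psi,q_n,\Delta_n)$ for all large $n$. Sufficiency therefore follows from Theorem 3.4. Necessity is Theorem 3.5. □

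***Proof of Theorem 3.4.*** Fix $\eta>0$. By (F4), choose a network $\theta^*$ with $\|\theta^*-\theta_o\|\le\eta$. Choose a finitely valued function $\xi$ within $\eta$ of $\varepsilon=y-\theta_o(x)$ in $L^2(P)$, and let $K\ge\max(1,2\max|\xi|)$. Put $v=y-\theta^*(x)$ and $h=\hat\theta_n-\theta^*$. For large $n$ we have $h\in2\Delta_n\mathcal F$, and by hypothesis
$$P_n(h^2)\le2P_n(vh)+o_P(1).$$
Since $|h-[h]_K|\le h^2/(4K)$ and $2(v-\xi)h\le h^2/4+4(v-\xi)^2$,
$$2vh\le2\xi[h]_K+h^2/2+4(v-\xi)^2.$$
By the ergodic theorem, $P_n((v-\xi)^2)\le4\eta^2+o_P(1)$.

In every case $d_n=O(\bar\delta_n)$, so Theorem 4.2 applies. Because $E(\varepsilon\mid X)=0$, we also have $P(\xi[h]_K)=P((\xi-\varepsilon)[h]_K)\le\eta\|h\|$. Hence
$$P_n(h^2)\le4\eta\|h\|+32\eta^2+o_P(1).$$
Theorem 4.1 gives $\|h\|^2\le CP_n(h^2)+O_P(\Delta_n^2\bar\delta_n)$. Together these yield $\|h\|^2\le C\eta^2+o_P(1)$, with $C$ independent of $\eta$. Since $\eta$ is arbitrary, the result follows. □

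***Proof of Theorem 3.5.*** We take $Y_t=0$ and set all but the first coordinate of $X_t$ to zero, so we may assume $r=1$. In case (a) write $\delta_n$ for $d_n$. Restrict $n$ to an infinite set on which $\Delta_n^2\delta_n$ is bounded away from zero.

*Parameters.* For large $n$ we choose integers $M\ge1$ and $\ell\le n$, and a probability $\pi$, with the following properties, where $w=M\ell\pi$.

1. $\ell\pi\ge c\delta_n$, and $w\le a(k)/2$ for $1\le k<\ell$.
2. $wM^4\to0$ and $M^2/\Delta_n\to0$.
3. In $2n$ independent trials, each producing any given one of $M$ symbols with probability $\pi$, some symbol is absent with probability at least $1/2$.

In case (a), take $M=1$ and $\pi=1/(4n)$, and let $\ell$ be the least positive integer with $a(\ell)\le\ell/n$. Then $\ell/n\to0$, $d_n\le2\ell/n$, and $a(k)>(\ell-1)/n\ge\ell/(2n)$ for $1\le k<\ell$. Properties 1–3 follow.

In case (b), fix $0<\epsilon\le1/6$, and take $M=\lfloor n^\epsilon\rfloor$ and $\pi=\epsilon\log n/(8n)$. For type (i) take $\ell=1$. For type (ii) take $\ell=\lfloor(\log n/(2c_0))^{1/b}\rfloor$, so that $a(\ell)\ge a_0n^{-1/2}$. Properties 1 and 2 are immediate. Each symbol is absent with probability $(1-\pi)^{2n}\ge n^{-\epsilon/2}$. These events are pairwise negatively correlated, so Chebyshev's inequality gives property 3.

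*Sites.* Choose $T$ so that $\varphi(v)=\psi(v+T)-\psi(v-T)$ has $\varphi(0)\ge1/2$. The function $\varphi$ is nonnegative, has integral $2T$, and vanishes at infinity.

We proceed in stages $j=1,2,\dots$, with sample sizes $n_j$ and parameters $M_j,\ell_j,\pi_j,w_j$. At stage $j$ we drop the index. Let $O$ be the finite set consisting of 0 and all earlier sites. Put
$$s=\Delta_n\sqrt{q_n},\qquad\varphi_y(x)=\varphi(s(x-y)).$$
By Markov's inequality, the points $y\in[0,1]$ satisfying
$$\sum_{z\in O}[\varphi_y(z)+\varphi_z(y)]\le8T|O|/s\tag{A.1}$$
form a set of Lebesgue measure at least $1/2$. Drawing independently and uniformly from this set shows that it contains $M$ distinct new sites with
$$\sum_{y\ne y'}\varphi_y(y')\le4TM^2/s.\tag{A.2}$$
We take $n_j>n_{j-1}$ so large that $w_1\le1/8$, $w_j\le\min\{w_{j-1}/2,\,1/(16n_{j-1})\}$, $s\ge T$, $q_n\ge36$, and
$$T^2(|O|^2+8wM^4)/q_n\le1/j.\tag{A.3}$$

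*The process.* Let $U_t^j$, for $t\in\mathbb Z$ and $j\ge1$, be independent. The variable $U^j_t$ equals each site of stage $j$ with probability $\pi_j$, and is blank otherwise. Stage $j$ is *active* at $t$ if $U^j$ has a nonblank value in $(t-\ell_j,t]$. This has probability at most $w_j$, so almost surely only finitely many stages are active at each time. Let $X_t$ be the latest nonblank value of the highest active stage, or 0 if no stage is active.

This process is stationary, and each site $y$ of stage $j$ has
$$\mu\{y\}\ge\ell_j\pi_j(1-w_j)\Big(1-\sum_{i>j}w_i\Big)\ge\ell_j\pi_j/2.$$
Replace all $U^j_t$ with $t\le0$ by blanks. The modified sequence $(X_t)_{t\ge k}$ is independent of the original past. It differs from the original future with probability at most $\sum_{j:\ell_j>k}w_j$, which is at most $a(k)$ by property 1 and the halving of the $w_j$. Thus $\alpha(k)\le a(k)$.

*The estimator.* For $n=n_j$, consider the event on which some site $y$ of stage $j$ is unobserved, no later site is observed, and the sites of stage $j$ have empirical mass at most $8w_j$. Its probability is at least $1/2-1/8-1/8=1/4$. On this event put $\hat\theta_n=\Delta_n\varphi_y/8$, using the smallest such $y$. In all other cases put $\hat\theta_n=0$.

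Each $\varphi_y$ uses two units with inner weights of total size at most $6s\le q_n\Delta_n$, so $\hat\theta_n$ lies in the sieve. By (A.1)–(A.3), $Q_{n_j}(\hat\theta_{n_j})\le1/j$, so $\hat\theta_n$ is a sieve estimator. Yet with probability at least $1/4$ at each $n=n_j$,
$$\|\hat\theta_n-\theta_o\|^2\ge(\Delta_n/16)^2\ell\pi/2\ge c\Delta_n^2\delta_n,$$
which is bounded away from zero.

*Exact minimizers.* Consider the matrix $(\varphi_z(z'))$ indexed by $O$ and the new sites. Its diagonal entries are at least $1/2$. For $n_j$ large, its off-diagonal entries sum to at most $1/4$, by (A.1), (A.2), property 2 and the decay of $\varphi$. Its inverse therefore has norm at most 4 on $\ell_1$.

Hence some combination of the $\varphi_z$, with coefficients of total size at most $\Delta_n/4$, equals $\Delta_n/16$ at $y$ and vanishes at the other points of the index set. On the event above it has $Q_n=0$ and obeys the same lower bound on its error. It lies in the sieve if $6(M+|O|)\le\sqrt{q_n}$. For $n_j$ large this holds when $M=1$, and also when $q_n\ge n^c$ and $\epsilon<c/2$. □

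The proof of Theorem 4.1 uses the following consequence of Lemmas 4.3 and 4.5.

**LEMMA A.1.** *In the setting of Lemma 4.3, each $f\in\mathcal F$ has an associated function $f^\flat$, constant on cells, with $0\le f^\flat\le f^2\le1$ and*
$$\nu(f^21_G)\le48\,\nu(f^\flat1_G)+C/m\quad\text{for all Borel }G.\tag{A.4}$$
*Suppose $V_1,\dots,V_m$ take values in the cells of a finite refinement of the partition, possibly with one extra symbol at which all functions vanish. If $G$ is a union of refined cells, then*
$$E\sup_{f\in\mathcal F}\,[e^{-1}\bar\rho(f^\flat1_G)-\hat\nu(f^\flat1_G)]_+\le\frac{C\log m}{pm}.\tag{A.5}$$

*Proof.* Let $u$ range over the powers of 2 in $[1/m,1]$. For each $u$ choose a pair $(g_u,N_u)$ for $f$. Put $A_u=\{|g_u|\ge2u\}\setminus N_u$ and $f^\flat=\frac34\sum_uu^21_{A_u}$. On $A_u$ we have $|f|\ge u$, so $f^\flat\le f^2$.

If $|f(x)|\ge6/m$, some $u$ satisfies $3u\le|f(x)|<6u$, and then $x\in A_u\cup N_u$. Therefore
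$$f^2\le48f^\flat+36\sum_uu^21_{N_u}+36/m^2,$$
which gives (A.4).

For each $u$, apply Lemma 4.5 with $\lambda=1$ to the indicators of the possible sets $A_u\cap G$. The left side of (A.5) is then at most $C\sum_uu^{2-\kappa}\log m/(pm)$. The sum is bounded because $\kappa<2$. □

***Proof of Theorem 4.1.*** *Types* (i) *and* (ii). Take $\ell=1$ for type (i) and $\ell=\lceil(C'\log n)^{1/b}\rceil$ for type (ii). Put $m=\lfloor n/\ell\rfloor$, and apply Lemma 4.3 to $\mu$.

For $1\le i\le\ell$, let $V_t$ be the cell of $X_{i+(t-1)\ell}$, and take $p=1$. Applying (F1) to each cell gives $E\|\bar\rho-\mu\|_1\le2m^C\alpha(\ell)\le1/n$ when $C'$ is large. Now use Lemma A.1 with $G=\mathbb R^r$ and average over $i$. We obtain the asserted inequality with error $C\log m/m\le C\delta_n$.

*Type* (iii) *and general rates.* Write $d=d_n$ and $k^*=\lceil nd\rceil$. The minimizer defining $d$ is at most $nd$, so
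$$a(k^*)\le d,\qquad nd\le k^*\le2nd.\tag{A.6}$$
For the bound valid for all rates, put $\tau=0$. For type (iii), choose $A\ge1$ with $a(k)\le2^Aa(2k)$ for all $k$, and put $\tau=1/(4A)$. In that case
$$a(k)\le(2k^*/k)^Ad\quad\text{for }k\le k^*.\tag{A.7}$$

Let $S$ have mass $s=Md$ with $M\ge M_0$, a large constant. We apply Lemma 4.6 with
$$\ell=\lceil k^*M^{-\tau}\rceil,\qquad J=\lceil64\log M\rceil.$$
For type (iii), (A.7) with $k=1$ and the bound $d\le1/M$ give $k^*\ge cM^{1/A}$. In both cases, therefore, $ndM^{-\tau}\le\ell\le CndM^{-\tau}$, and so
$$m_0\le cM^{1+\tau}/\log M\le m\le M^2.$$
If $\tau=0$, then $a(\ell)\le s/M$. For type (iii), (A.7) gives $a(\ell)\le2^AsM^{-3/4}$. Either way $\alpha(\ell)\le sM^{-1/2}\le sm^{-1/4}$, as the lemma requires.

Since $M\le1/d$, we have $4Jd\le1$ for large $n$, and hence $\alpha(\lceil n/(4J)\rceil)\le a(k^*)\le d$. The error in Lemma 4.6 is thus at most
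$$Cd\,[M^{-\tau}(\log M)^{C_r}+M^{-1}+s],\tag{A.8}$$
where $C_r$ depends only on $r$.

Start with $S_1=\mathbb R^r$. Let $G_i\subset S_i$ be given by the lemma, and put $S_{i+1}=S_i\setminus G_i$. Stop when the mass falls below $M_0d$. The final set contributes at most $M_0d$ to $\mu(f^2)$. The sets $G_i$ are disjoint, so their inequalities can be added.

Both $s$ and $M$ are multiplied by at most $7/8$ in each round. If $\tau>0$, the terms (A.8) therefore sum to at most $Cd$. If $\tau=0$, there are at most $C\log(1/d)$ rounds, and the sum is at most $Cd\log^{B_r}(1/d)$ with $B_r=C_r+1$. □

***Proof of Theorem 4.2.*** We may assume $|\xi|\le1$. Put $\Phi_h=(1-\xi[h]_K/K)/2\in[0,1]$. It suffices to show that $E\sup_h(P-P_n)(\Phi_h)\to0$.

Take $\ell=\lceil nd_n\rceil$ and $m=\lfloor n/\ell\rfloor$. By (A.6), $m\to\infty$, $\alpha(\ell)\le1/m$ and $\Delta_n=O(\sqrt m)$. Fix $\eta\in(0,1)$. Apply Lemma 4.3 to $\mu$ with $u=\eta/(2\Delta_n)$, which lies in $[1/m,1]$ for large $n$. If $(g,N)$ is a pair for $h/(2\Delta_n)$, then $\Phi^-=(\Phi_{2\Delta_ng}-\eta)_+1_{N^c}$ satisfies
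$$\Phi^-\le\Phi_h\le\Phi^-+2\eta+1_N.$$

Consider one progression $i,i+\ell,\dots,i+(m-1)\ell$, with empirical measure $\hat P$. Let $V_t$ record the cell and the value of $\xi$ for its $t$th observation. Choose $p$ by Lemma 4.4. Each $\Phi^-$ is a function of $V_t$, so
$$(P-\hat P)(\Phi_h)\le3\eta+C/m+\|\bar\rho-\nu\|_1+\max_{\Phi^-}[e^{-\eta}\bar\rho(\Phi^-)-\hat\nu(\Phi^-)]_+.$$
The mean of $\|\bar\rho-\nu\|_1$ tends to zero. By Lemma 4.5, the last term has mean $O(m^{\kappa/2-1}(\log m)^C)=o(1)$.

Average over $i=1,\dots,\ell$. The omitted observations form a fraction at most $\ell/n\to0$. The upper limit of the expected supremum is therefore at most $3\eta$, and $\eta$ is arbitrary. □

***Proof of Lemma 4.3.*** Normalizing $\nu$, we may assume it is a probability measure. For vectors $v_0,\dots,v_r\in\mathbb R^{r+1}$ put
$$H(v)=\{x:\min_i\tilde x'v_i\ge0\},\qquad U(v)=\{x:\min_i\tilde x'v_i<0<\max_i\tilde x'v_i\}.$$
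By (F3), some set $\Lambda$ of at most $m^C$ points meets every $U(v)$ of measure greater than $m^{-3}$. Enlarge $\Lambda$ so that the vectors $\tilde x$, $x\in\Lambda$, span $\mathbb R^{r+1}$.

Let $\mathcal V$ consist of 0 and the unit vectors orthogonal to $r$ linearly independent such vectors. Then $|\mathcal V|\le m^C$. Partition $\mathbb R^r$ by the signs, in $\{-,0,+\}$, of $\tilde x'v$ for $v\in\mathcal V$. A hyperplane arrangement of this size has at most $C|\mathcal V|^r$ faces, so there are at most $m^C$ cells.

Given $\gamma$, consider the cone of vectors $v$ such that, for $x\in\Lambda$, we have $\tilde x'v\ge0$ when $\tilde x'\gamma\ge0$ and $\tilde x'v\le0$ otherwise. This cone is pointed and contains $\gamma$. Its extreme rays are spanned by members of $\mathcal V$. By Carathéodory's theorem, $\gamma$ is a combination with positive coefficients of $v_0,\dots,v_r\in\mathcal V$ lying in the cone, with repetitions allowed. It follows that
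$$H(v)\subset\{x:\tilde x'\gamma\ge0\}\subset H(v)\cup U(v).$$
Moreover $U(v)$ misses $\Lambda$, so $\nu(U(v))\le m^{-3}$.

Since $\psi$ is a distribution function, each $f\in\mathcal F$ has the form $f(x)=\int1\{\tilde x'\gamma\ge0\}\,\lambda(d\gamma)$ for a signed measure $\lambda$ of total variation at most 1. Apply (F3), for halfspaces in $\gamma$, to its normalized positive and negative parts. This approximates $f$ uniformly within $u/2$ by a combination of $k\le Cu^{-\kappa}\le Cm^2$ halfspace indicators, with coefficients in $[-1,1]$.

Round the coefficients to the nearest multiples of $u/k$, at a further cost of $u/2$. Replace each halfspace by its $H(v)$, and call the result $g$. Let $N$ be the union of the corresponding sets $U(v)$. Then $\nu(N)\le km^{-3}\le C/m$, and $|f-g|\le u$ outside $N$. There are at most $m^C$ choices for each of the $k$ terms, which gives the stated count. □

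***Proof of Lemma 4.4.*** Put $\alpha=m^{-1/B}$. Let $t$ be uniform on $\{1,\dots,m\}$, independently of everything else. Given $(t,R)$, let $\rho^-$, $\rho^+$ and $\rho^0$ be the conditional laws of $V_t$ given the retained variables before $t$, after $t$, and on both sides of $t$, respectively. Put
$$L=\log\frac{\rho^-(V_t)}{\nu(V_t)},\qquad L^\pm=\log\frac{\rho^0(V_t)}{\rho^\pm(V_t)},\qquad I(p)=EL.$$
As an average of mutual informations, $I(p)$ lies in $[0,B\log m]$.

*Step 1: an entropy identity.* For a fixed index set $A$, let $F(A)=|A|H(V_1)-H((V_s)_{s\in A})$, where $H$ is Shannon entropy. The chain rule, applied forward and backward in time, gives
$$EF(R)=pm\,I(p)=pm\,E\log[\rho^+(V_t)/\nu(V_t)].$$
Differentiating the product measure of $R$ gives
$$\frac d{dp}EF(R)=\sum_sE[F(R\cup\{s\})-F(R\setminus\{s\})]=m\,E\log[\rho^0(V_t)/\nu(V_t)].$$
Comparing the two displays, we obtain
$$D(p):=pI'(p)=EL^\pm=E\,\mathrm{KL}(\rho^0\|\rho^\pm)\ge0.\tag{A.9}$$
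Since $Ee^{-L^\pm}\le1$, we also have $E(L^\pm)_+\le D+1$.

*Step 2: use of mixing.* Let $U$ be a nonnegative vector of Euclidean norm at most 1 that depends only on $t$, $R$ and $(V_s)_{s<t}$. By Jensen's inequality, $E(\sqrt{\rho^+}\mid t,R)\le\sqrt\nu$ coordinatewise. Applying (F2) conditionally on $(t,R)$ gives
$$E\langle U,\sqrt{\rho^+}\rangle\le E\langle U,\sqrt\nu\rangle+8\alpha.\tag{A.10}$$

Let $0<\lambda\le\lambda_0=(\log m)/(2B)$, so that $\alpha\le e^{-2\lambda}$. Put $T=\{z:\rho^-(z)>e^{4\lambda}\nu(z)\}$. When both $L^-$ and $L^+$ are at most $\lambda$, we have $\rho^0\le e^\lambda\sqrt{\rho^-\rho^+}$ at $V_t$. Since $V_t$ has conditional law $\rho^0$, (A.10) yields
$$\Pr(L>4\lambda,\ L^-\le\lambda,\ L^+\le\lambda)\le e^\lambda E\langle1_T\sqrt{\rho^-},\sqrt{\rho^+}\rangle\le e^\lambda(e^{-2\lambda}+8\alpha)\le9e^{-\lambda}.$$
Add $\Pr(L^->\lambda)+\Pr(L^+>\lambda)$ and integrate over $\lambda\in(0,\lambda_0]$. This gives
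$$\int_0^{4\lambda_0}\Pr(L>x)\,dx\le8D+44.$$
The integrand is nonincreasing, so its integral up to $B\log m$ is at most $B^2(8D+44)$. Also
$$E(L-B\log m)_+\le E[1/(m^B\nu(V_t))]\le1.$$
Consequently
$$I(p)\le K(D(p)+1),\qquad K=45B^2.\tag{A.11}$$

*Step 3: choice of $p$.* By (A.9) and (A.11), $(I(p)-K)p^{-1/K}$ is nondecreasing. Hence $I(p)\le K+p^{1/K}B\log m$. At $p_1=(\log m)^{-K}$ this gives $I(p_1)\le K+B$. Since $\int_{p_1/\log m}^{p_1}D(p)\,dp/p\le I(p_1)$, some $p\ge(\log m)^{-K-1}$ has
$$D(p)\le(K+B)/\log\log m.$$

For this $p$, use the inequality $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\mathrm{KL}(\rho\|\rho')$. With (A.9) and the triangle inequality, it gives $E\|\sqrt{\rho^-}-\sqrt{\rho^+}\|_2^2\le4D$, that is, $E\langle\sqrt{\rho^-},\sqrt{\rho^+}\rangle\ge1-2D$. Then (A.10) with $U=\sqrt{\rho^-}$ gives
$$E\|\sqrt{\rho^-}-\sqrt\nu\|_2^2\le4D+16\alpha.$$
By convexity and the Cauchy–Schwarz inequality,
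$$E\|\bar\rho-\nu\|_1\le E\|\rho^--\nu\|_1\le2(4D+16\alpha)^{1/2}\le C(\log\log m)^{-1/2}.\qquad\square$$

***Proof of Lemma 4.5.*** Put $\Sigma=\sum_{t\in R}g(V_t)$. Given the retained indices and values before $t$, the conditional mean of $\exp(-\lambda1_{\{t\in R\}}g(V_t))$ is at most $\exp(-p(1-e^{-\lambda})\rho_t(g))$. Iterating,
$$E\exp\{pm(1-e^{-\lambda})\bar\rho(g)-\lambda\Sigma\}\le1.$$
Conditioning instead on all the $V_t$ gives
$$E\exp\{\lambda\Sigma-pm(e^\lambda-1)\hat\nu(g)\}\le1.$$
By the Cauchy–Schwarz inequality,
$$E\exp\{\tfrac12pm(e^\lambda-1)[e^{-\lambda}\bar\rho(g)-\hat\nu(g)]\}\le1.$$
Sum over $g\in\mathcal H\cup\{0\}$, apply Jensen's inequality, and use $e^\lambda-1\ge\lambda$. □

***Proof of Lemma 4.6.*** *Step 1: visits to $S$.* Fix $i\in\{1,\dots,\ell\}$. Divide the sequence $X_i,X_{i+\ell},X_{i+2\ell},\dots$ into consecutive groups of $w$ terms. Let $W_k$ be the first term of the $k$th group that lies in $S$, or a symbol $*$ if there is none. The sequence $\{W_k\}$ is stationary, and its law does not depend on $i$. Its marginal law $\nu$ satisfies $\nu\le w\mu\le2\mu/s$ on $S$.

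Let $u_k$ be the probability that the first $k$ terms all miss $S$. Then $u_{k+1}\le(1-s)u_k+\alpha(\ell)$. If $m_0\ge8^4$, then $\alpha(\ell)\le s/8$, so $u_w\le e^{-1}+1/8<1/2$. Thus $\nu(S)\ge1/2$. The set $S'=\{x\in S:d\nu/d\mu\ge1/(8s)\}$ therefore has $\nu(S')\ge3/8$.

*Step 2: the set $G$.* Apply Lemma 4.3 to the restriction of $\nu$ to $S$. Refine the partition by $S'$, add the cell $\{*\}$, and let $V_k$ be the cell of $W_k$. Lemma 4.4 applies to $V_1,\dots,V_m$ with $B$ depending only on $r$, because $\alpha(\ell)\le m^{-1/4}$. For $m_0$ large it provides $p\ge(\log m)^{-C}$ with $E\|\bar\rho-\nu\|_1\le1/32$.

Call a cell $z$ *good* if $\Pr(\bar\rho(z)\ge\nu(z)/2)\ge1/2$. Any other cell has $E|\bar\rho(z)-\nu(z)|\ge\nu(z)/4$, so the other cells have total $\nu$-mass at most $1/8$. Let $G$ be the union of the good cells in $S'$. Then $\nu(G)\ge1/4$, and so $\mu(G)\ge s/8$.

*Step 3: repetition over blocks.* For $j=1,\dots,J$, let block $j$ consist of the $W_k$ with $2(j-1)m<k\le(2j-1)m$. These blocks use only observations up to time $n$. They are separated by at least $\ell mw\ge n/(4J)$ time units. Give each block its own independent set $R$. Let $\bar\rho_j$ be its average prediction, and put $\rho^*=J^{-1}\sum_j\bar\rho_j$ and $\alpha^*=\alpha(\lceil n/(4J)\rceil)$.

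Fix a good cell $z$, and let $\chi_j$ be the indicator of $\bar\rho_j(z)\ge\nu(z)/2$. Let $e_j$ be its conditional mean given the earlier blocks and their sets $R$. Integrating out the set $R$ of block $j$ and using (F1) gives $E|e_j-E\chi_j|\le2\alpha^*$.

Since $E\chi_j\ge1/2$, Markov's inequality shows that $J^{-1}\sum_je_j<3/8$ has probability at most $16\alpha^*$. By the Azuma–Hoeffding inequality, $J^{-1}\sum_j(\chi_j-e_j)<-1/8$ has probability at most $e^{-J/32}$. Outside these two events, $\rho^*(z)\ge\nu(z)/8$. Hence the random variable
$$\Gamma=\sum_{z\subset G}\nu(z)1\{\rho^*(z)<\nu(z)/8\}$$
has mean at most $e^{-J/32}+16\alpha^*$. For every $f\in\mathcal F$,
$$\nu(f^\flat1_G)\le8\rho^*(f^\flat1_G)+\Gamma.$$

*Step 4: return to the sample.* Let $\nu_i^*$ be the empirical measure of the $Jm$ variables $W_k$ in the blocks. Combine the last display with (A.4), and apply (A.5) in each block. This gives
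$$E\sup_f[\nu(f^21_G)-C\nu_i^*(f^21_G)]\le C\left[\frac{(\log m)^C}m+e^{-J/32}+\alpha^*\right].$$
Multiply by $8s$, use $\mu\le8s\nu$ on $G$, and average over $i$. Each observation is used at most once, and $m\ge ns/(8J\ell)$. Therefore
$$\frac s\ell\sum_{i=1}^\ell\nu_i^*(f^21_G)\le\frac{sn}{\ell Jm}\,\mu_n(f^21_G)\le8\mu_n(f^21_G).$$
The lemma follows. □
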